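\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip, amsmath, amsfonts, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\argmin}{argmin}
\newcommand{\Exp}[1]{\mathbb{E}\mathopen{}\left[{#1}\right]\mathclose{}}

\title{A Short Proof of the Last-Iterate Bound for SGD \\ on Convex and Smooth Stochastic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garrigos, Cortild, Ketels and Peypouquet bounded the function value gap at the last iterate of Stochastic Gradient Descent (SGD) for convex and smooth losses, assuming only that the gradient variance is finite at a solution.
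The existing proofs of such bounds compare the iterates with their own past, through weighted sums or suffix averages.
We give a proof which needs neither.
Expanding one square around a proximal point yields a scalar recursion for the Moreau envelope of the objective, and the theorem follows by unrolling it.
The resulting bound has a smaller exponent and smaller constants than the original one.
\end{abstract}

\section{Introduction}

We are interested in the problem
\begin{equation*}
    \min_{x\in\mathcal H} f(x), \qquad f(x)=\mathbb E_{i\sim\mathcal D}[f_i(x)],
\end{equation*}
in which the losses $f_i$ are convex and $L$-smooth on a Hilbert space $\mathcal H$.
Given a step-size $\gamma>0$ and independent samples $i_0,i_1,\dots$ from $\mathcal D$, Stochastic Gradient Descent computes
\begin{equation}\label{SGD}\tag{SGD}
    x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).
\end{equation}

\paragraph{Last iterates without variance assumptions.}
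The average of the iterates can be analyzed with only two quantities besides $L$: the mean squared distance $D^2$ from $x_0$ to a minimizer, and the gradient variance $\sigma_*^2$ at that minimizer \citep{bach2011,gower2019}.
The main theorem of \citet[Theorem 3.1]{garrigos2025} says that the same is true of the last iterate. For $\gamma L\in(0,1)$ and $T\ge3$,
\begin{equation}\label{eq:original}
    \Exp{f(x_T)-\inf f}\le T^{\phi}\left(\frac{2D^2}{\gamma(1-\gamma L)T}+\frac{8\gamma\ln(T+1)}{(1-\gamma L)^2}\,\sigma_*^2\right),
    \qquad \phi=\frac{2\gamma L}{1+\gamma L}.
\end{equation}
Independently, \citet[Theorem 2]{attia2025} obtained a bound of this type with the exponent $\gamma L/2$, which in its current version covers $\gamma L\in(0,2)$.

\paragraph{Existing proofs.}
Both results rest on the method of \citet{zamani2023} and \citet{liu2024}.
One builds reference points as convex combinations of past iterates, sums the one-step inequalities with weights designed to cancel every gap but the last, and then estimates these weights. In \citet{garrigos2025}, this last step uses Gautschi's inequality for the Gamma function.
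\citet{vaidyan2026} extend the method to proximal steps and variable step-sizes.

The simplest earlier argument that we know of is in \citet[Appendix D]{attia2025}, for $\gamma L<1$.
Following \citet{shamir2013}, it sums the one-step inequality over each final window of the run, relates the averages over these windows, and concludes with a separate bound for the average over the whole run.
More recently, \citet{schliserman2026} replaced the power of $T$ by $\ln^3T$, through a multiscale coupling of trajectories.
Their bound is better for a fixed step-size and large $T$, but it does not imply \eqref{eq:original}, which has a single logarithm when $\gamma\simeq1/\sqrt T$.

\paragraph{A one-step proof.}
We prove \eqref{eq:original} without comparing an iterate to earlier ones.
Let $M_\lambda$ be the Moreau envelope of $f-\inf f$ with parameter $\lambda$.
For explicit constants $\tau>0$ and $\theta<\phi$, we show that
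\begin{equation*}
    \Exp{M_{k\tau}(x-\gamma\nabla f_i(x))}\le\left(1+\frac\theta k\right)M_{(k+1)\tau}(x)+\frac{2\gamma^2\sigma_*^2}{k\tau}
    \qquad\text{for all } x\in\mathcal H,\ k\ge1.
\end{equation*}
We apply this along the run, with $k$ counting down.
At the start the parameter is large, so the envelope is of order $D^2/(\gamma T)$. At the end the parameter is small, so the envelope is comparable to the function value gap.
In between, one harmonic sum produces both the power of $T$ and the logarithm.

\paragraph{Note on the origin of the ideas.}
Using the Moreau envelope as a potential, and testing it at the proximal point of the preceding iterate, is the technique of \citet{davis2019} for weakly convex problems.
An envelope whose parameter shrinks with the remaining time appears in \citet[Section 2.1]{grimmer2026} as an interpretation of their induction, and \citet{condat2026} make it the potential itself.
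These two works, which are the closest to ours in method, obtain exact last-iterate bounds when the variance is bounded in advance.
Using smoothness to charge the gradient noise to a reference point is also known, see \citet{attia2025} and \citet[Section 3.3]{schliserman2026}.
Our contribution is to charge it to the \emph{proximal} point, and to shrink the parameter slightly faster than they do. The unbounded part of the variance is then absorbed in a multiple of the envelope.
No result from these papers is used in our proofs.

\section{Problem setting and main assumptions}

Throughout, $\mathcal H$ is a real Hilbert space, and our hypotheses are those of \citet{garrigos2025}.

\begin{assumption}[Convex and smooth problem]\label{ass:convex}
Every $f_i\colon\mathcal H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
The map $i\mapsto f_i(x)$ is $\mathcal D$-integrable for each $x$, and $f=\Exp{f_i}$ has a minimizer.
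\end{assumption}

\begin{assumption}[Finite variance at a solution]\label{ass:variance}
The quantity $\sigma_*^2\coloneqq\Exp{\|\nabla f_i(x_*)\|^2}$ is finite for some $x_*\in\argmin f$.
\end{assumption}

As usual, the gradients are understood to be measurable, and $x_0$ to be independent of the samples.
We write $D^2\coloneqq\Exp{\|x_0-x_*\|^2}$, which we may suppose finite.

We use smoothness through the following textbook property of convex $L$-smooth functions \citep[Theorem 18.15]{bauschke2017}: for all $x,z\in\mathcal H$,
\begin{equation*}
    \frac1{2L}\|\nabla f_i(x)-\nabla f_i(z)\|^2\le f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle\le\frac L2\|x-z\|^2.
\end{equation*}
The gradients are square integrable, since $\|\nabla f_i(z)\|\le\|\nabla f_i(x_*)\|+L\|z-x_*\|$.
Taking expectations therefore shows that $f$ is differentiable with $\nabla f=\Exp{\nabla f_i}$, and that
\begin{equation}\label{eq:smooth}
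    \frac1{2L}\Exp{\|\nabla f_i(x)-\nabla f_i(z)\|^2}\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\frac L2\|x-z\|^2.
\end{equation}
Applied to two minimizers, \eqref{eq:smooth} shows that $\sigma_*^2$ does not depend on the choice of $x_*$.

\section{Main results}

Our main statement is \eqref{eq:original} with a smaller exponent and without the denominators $1-\gamma L$.

\begin{theorem}[Generic step-size]\label{thm:main}
Under Assumptions \ref{ass:convex} and \ref{ass:variance}, run \eqref{SGD} with $\gamma L\in(0,1]$. For every $T\ge3$,
\begin{equation*}
    \Exp{f(x_T)-\inf f}\le T^{\theta}\left(\frac{2D^2}{\gamma T}+8\gamma\ln(T+1)\,\sigma_*^2\right),
    \qquad\text{where }\theta=\frac{2\gamma L}{1+2\gamma L}.
\end{equation*}
In particular, since $\theta<\phi$, the bound \eqref{eq:original} holds for all $\gamma L\in(0,1)$ and $T\ge3$.
\end{theorem}

The usual tuning of the step-size gives the rate $\ln(T)/\sqrt T$.

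\begin{corollary}[Square-root step-size]\label{cor:sqrt}
In the setting of Theorem \ref{thm:main}, if $\gamma=\frac1{CL\sqrt T}$ with $C\ge2$, then
\begin{equation*}
    \Exp{f(x_T)-\inf f}\le\frac{5CLD^2}{\sqrt T}+\frac{17\ln(T+1)}{CL\sqrt T}\,\sigma_*^2.
\end{equation*}
\end{corollary}

The proof of Theorem \ref{thm:main} splits a gradient into three terms, with no attempt to optimize the split.
Tuning it gives the following complement, which is not needed for \eqref{eq:original}.

\begin{proposition}[Large step-size]\label{prop:large}
Under Assumptions \ref{ass:convex} and \ref{ass:variance}, run \eqref{SGD} with $\gamma L\in(0,2)$. For every $T\ge1$,
\begin{equation*}
    \Exp{f(x_T)-\inf f}\le(T+1)^{\gamma L/2}\left(\frac{6D^2}{\gamma(T+1)}+\frac{11\gamma\ln(T+2)}{2-\gamma L}\,\sigma_*^2\right).
\end{equation*}
\end{proposition}

This recovers \citet[Theorem 2]{attia2025}, whose iterates are indexed from $1$, with one factor $(2-\gamma L)^{-1}$ fewer in each term.

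\begin{remark}[About the simplification]
Compared with \citet{garrigos2025}, the proof of Theorem \ref{thm:main} has no auxiliary sequence, no weights to solve for, no double sum and no Gamma function.
Compared with \citet[Appendix D]{attia2025}, it has no sums over windows and needs no ergodic bound.
Its two lemmas concern a single sample at a deterministic point. The only facts taken from elsewhere are the inequality behind \eqref{eq:smooth} and the basic properties of the Moreau envelope recalled below.
\end{remark}

\section{Proofs of the main results}

After subtracting a constant from the losses, we may assume that $\inf f=0$.
For $\lambda>0$, the Moreau envelope of $f$ is
\begin{equation*}
    M_\lambda(x)\coloneqq\min_{z\in\mathcal H}\left\{f(z)+\frac{\|x-z\|^2}{2\lambda}\right\}\ge0.
\end{equation*}
It is continuous, and the minimum is attained at a unique point $z$, called the proximal point \citep[Proposition 12.15]{bauschke2017}. The optimality condition reads $\nabla f(z)=(x-z)/\lambda$.
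We have
\begin{equation}\label{eq:ends}
    M_\lambda(x)\le\frac{\|x-x_*\|^2}{2\lambda}
    \qquad\text{and}\qquad
    f(x)\le(2+L\lambda)M_\lambda(x).
\end{equation}
For the first bound, test the minimum at $x_*$. For the second, use \eqref{eq:smooth} at the proximal point, which gives $f(x)\le f(z)+(2+L\lambda)\frac{\|x-z\|^2}{2\lambda}$, and recall that $f(z)\ge0$.

The standard variance transfer bounds $\Exp{\|\nabla f_i(x)\|^2}$ in terms of $f(x)$, which can be much larger than $M_\lambda(x)$.
We pass instead through an intermediate point $z$.

\begin{lemma}[Variance transfer through a third point]\label{lem:transfer}
Let $\gamma L\le1$, and set $\theta=\frac{2\gamma L}{1+2\gamma L}$, $\tau=\frac{2\gamma}{1-\theta}$ and $v=4\gamma^2\sigma_*^2$. For all $x,z\in\mathcal H$,
\begin{equation}\label{eq:transfer}
    \gamma^2\,\Exp{\|\nabla f_i(x)\|^2}\le2\gamma\langle\nabla f(x)-\nabla f(z),x-z\rangle+2\theta\tau f(z)+v.
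\end{equation}
\end{lemma}

\begin{proof}
Since $\|a+b+c\|^2\le2\|a\|^2+4\|b\|^2+4\|c\|^2$, we have
\begin{align*}
    \Exp{\|\nabla f_i(x)\|^2}
    &\le2\,\Exp{\|\nabla f_i(x)-\nabla f_i(z)\|^2}+4\,\Exp{\|\nabla f_i(z)-\nabla f_i(x_*)\|^2}+4\sigma_*^2\\
    &\le2L\langle\nabla f(x)-\nabla f(z),x-z\rangle+8Lf(z)+4\sigma_*^2.
\end{align*}
Here the first term was bounded by adding \eqref{eq:smooth} for the pairs $(x,z)$ and $(z,x)$, and the second by \eqref{eq:smooth} for the pair $(z,x_*)$.
Multiply by $\gamma^2$. The claim follows because the inner product is nonnegative, $\gamma^2L\le\gamma$, and $\theta\tau=4\gamma^2L$.
\end{proof}

\subsection{Lemma: One step of SGD on the Moreau envelope}

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:transfer} holds for all $x,z$, with some $\theta\in(0,1)$, some $v\ge0$, and $\tau=\frac{2\gamma}{1-\theta}$.
Then, for all $x\in\mathcal H$ and $k\ge1$,
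\begin{equation*}
    \Exp{M_{k\tau}(x-\gamma\nabla f_i(x))}\le\left(1+\frac\theta k\right)M_{(k+1)\tau}(x)+\frac v{2k\tau}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $x^+=x-\gamma\nabla f_i(x)$, and let $z$ attain the minimum in $M_{(k+1)\tau}(x)$.
We expand the square, apply \eqref{eq:transfer}, and then use $\nabla f(z)=\frac{x-z}{(k+1)\tau}$ together with $2\gamma=(1-\theta)\tau$:
\begin{align*}
    \Exp{\|x^+-z\|^2}
    &=\|x-z\|^2-2\gamma\langle\nabla f(x),x-z\rangle+\gamma^2\,\Exp{\|\nabla f_i(x)\|^2}\\
    &\le\|x-z\|^2-2\gamma\langle\nabla f(z),x-z\rangle+2\theta\tau f(z)+v\\
    &=\frac{k+\theta}{k+1}\|x-z\|^2+2\theta\tau f(z)+v.
\end{align*}
Testing the minimum in $M_{k\tau}(x^+)$ at the same point $z$ gives
\begin{equation*}
    \Exp{M_{k\tau}(x^+)}\le f(z)+\frac{\Exp{\|x^+-z\|^2}}{2k\tau}
    \le\left(1+\frac\theta k\right)\left(f(z)+\frac{\|x-z\|^2}{2(k+1)\tau}\right)+\frac v{2k\tau},
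\end{equation*}
and the last parenthesis is $M_{(k+1)\tau}(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Unrolling the recursion}

Set $u_k\coloneqq\Exp{M_{k\tau}(x_{T+2-k})}$ for $k=2,\dots,T+2$, so that $u_2$ concerns $x_T$ and $u_{T+2}$ concerns $x_0$.
Since $i_t$ is independent of $x_t$, Lemmas \ref{lem:transfer} and \ref{lem:step} give
\begin{equation}\label{eq:recursion}
    u_k\le\left(1+\frac\theta k\right)u_{k+1}+\frac v{2k\tau},\qquad k=2,\dots,T+1.
\end{equation}
At the two ends, \eqref{eq:ends} gives
\begin{equation}\label{eq:boundary}
    u_{T+2}\le\frac{D^2}{2\tau(T+2)}
    \qquad\text{and}\qquad
    \Exp{f(x_T)}\le2(1+L\tau)u_2.
\end{equation}
We have $\sum_{k=2}^{T+1}\frac1k\le\ln(T+1)$ and $1\le1+\frac\theta k\le e^{\theta/k}$, so every partial product of the factors in \eqref{eq:recursion} is at most $(T+1)^\theta$.
Unrolling \eqref{eq:recursion} thus yields $u_2\le(T+1)^\theta\big(u_{T+2}+\frac{v}{2\tau}\ln(T+1)\big)$, and by \eqref{eq:boundary},
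\begin{equation*}
    \Exp{f(x_T)}\le\left(\frac1\tau+L\right)(T+1)^\theta\left(\frac{D^2}{T+2}+4\gamma^2\ln(T+1)\,\sigma_*^2\right).
\end{equation*}
Finally, $\frac1\tau+L\le\frac1{2\gamma}+\frac1\gamma=\frac3{2\gamma}$, and $(T+1)^\theta\le\frac43T^\theta$ because $T\ge3$.
The factor in front is therefore at most $2T^\theta/\gamma$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:sqrt}: Square-root step-size}

We have $\theta\le2\gamma L\le1/\sqrt T$ and $\ln(T)/\sqrt T\le2/e$, hence $T^\theta\le e^{2/e}<2.1$.
It remains to substitute the value of $\gamma$ in Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:large}: Large step-size}

Let $q=\gamma L/2$, $\theta=q+\frac{1-q}{\ln(T+2)}\in(q,1)$ and $\tau=\frac{2\gamma}{1-\theta}$.
The positive numbers $q$, $\frac{q(1-\theta)}\theta$ and $\frac{\theta-q}\theta$ add up to $1$, so the convexity of $\|\cdot\|^2$ gives
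\begin{equation*}
    \|a+b+c\|^2\le\frac1q\|a\|^2+\frac\theta{q(1-\theta)}\|b\|^2+\frac\theta{\theta-q}\|c\|^2.
\end{equation*}
With these coefficients in place of $2,4,4$, the display in the proof of Lemma \ref{lem:transfer} becomes
\begin{equation*}
    \Exp{\|\nabla f_i(x)\|^2}\le\frac Lq\langle\nabla f(x)-\nabla f(z),x-z\rangle+\frac{2L\theta}{q(1-\theta)}f(z)+\frac{\theta\sigma_*^2}{\theta-q}.
\end{equation*}
Since $\gamma^2L/q=2\gamma$, this is \eqref{eq:transfer} with $v=\frac{\theta\gamma^2\sigma_*^2}{\theta-q}$.
Lemma \ref{lem:step} applies, and so \eqref{eq:recursion} and \eqref{eq:boundary} hold with the present $\theta,\tau,v$.
We rewrite \eqref{eq:recursion} as
\begin{equation*}
    u_k+\frac v{2\theta\tau}\le\left(1+\frac\theta k\right)\left(u_{k+1}+\frac v{2\theta\tau}\right).
\end{equation*}
Iterating this inequality and using \eqref{eq:boundary}, we obtain
\begin{equation*}
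    \Exp{f(x_T)}\le\left(\frac1\tau+L\right)(T+1)^\theta\left(\frac{D^2}{T+2}+\frac{\gamma^2\sigma_*^2}{\theta-q}\right).
\end{equation*}
Here $\frac1\tau+L=\frac{1-\theta+4q}{2\gamma}\le\frac2\gamma$, $(T+1)^\theta\le e(T+1)^q$ and $\frac1{\theta-q}=\frac{2\ln(T+2)}{2-\gamma L}$.
We conclude with $2e<6$ and $4e<11$. \qed

\section{Conclusion}

The last-iterate theorem of \citet{garrigos2025} follows, in a stronger form, from a one-step inequality for the Moreau envelope. Changing three coefficients in the argument gives the theorem of \citet{attia2025} as well.
For a fixed step-size, our bounds keep a power of $T$, which \citet{schliserman2026} show can be replaced by logarithms.
We do not know whether their result also admits a one-step proof.

{\small
\begin{thebibliography}{}

\bibitem[Attia et~al., 2025]{attia2025}
Attia, A., Schliserman, M., Sherman, U., and Koren, T. (2025).
\newblock Fast Last-Iterate Convergence of SGD in the Smooth Interpolation Regime.
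\newblock In {\em Advances in Neural Information Processing Systems}, volume~38. arXiv:2507.11274.

\bibitem[Bach and Moulines, 2011]{bach2011}
Bach, F. and Moulines, E. (2011).
\newblock Non-Asymptotic Analysis of Stochastic Approximation Algorithms for Machine Learning.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~24.

\bibitem[Bauschke and Combettes, 2017]{bauschke2017}
Bauschke, H.~H. and Combettes, P.~L. (2017).
\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, second edition.

\bibitem[Condat and Richt\'arik, 2026]{condat2026}
Condat, L. and Richt\'arik, P. (2026).
\newblock Exact Last-Iterate Bounds and Optimal Stepsizes for Proximal Stochastic Gradient Descent.
\newblock arXiv preprint arXiv:2611.32428.

\bibitem[Davis and Drusvyatskiy, 2019]{davis2019}
Davis, D. and Drusvyatskiy, D. (2019).
\newblock Stochastic Model-Based Minimization of Weakly Convex Functions.
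\newblock {\em SIAM Journal on Optimization}, 29(1):207--239.

\bibitem[Garrigos et~al., 2025]{garrigos2025}
Garrigos, G., Cortild, D., Ketels, L., and Peypouquet, J. (2025).
\newblock Last-Iterate Complexity of SGD for Convex and Smooth Stochastic Problems.
\newblock arXiv preprint arXiv:2507.14122.

\bibitem[Gower et~al., 2019]{gower2019}
Gower, R.~M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richt\'arik, P. (2019).
\newblock SGD: General Analysis and Improved Rates.
\newblock In {\em Proceedings of the 36th International Conference on Machine Learning}, pages 5200--5209.

\bibitem[Grimmer and Shen, 2026]{grimmer2026}
Grimmer, B. and Shen, Q. (2026).
\newblock Exact Theory and Optimal Stepsizes for Stochastic Gradient Descent in Smooth Convex Minimization.
\newblock arXiv preprint arXiv:2610.42048.

\bibitem[Liu and Zhou, 2024]{liu2024}
Liu, Z. and Zhou, Z. (2024).
\newblock Revisiting the Last-Iterate Convergence of Stochastic Gradient Methods.
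\newblock In {\em International Conference on Learning Representations}. arXiv:2312.08531.

\bibitem[Schliserman and Koren, 2026]{schliserman2026}
Schliserman, M. and Koren, T. (2026).
\newblock Near-Optimal Last-Iterate Convergence of SGD in the Smooth Interpolation Regime.
\newblock arXiv preprint arXiv:2610.25469.

\bibitem[Shamir and Zhang, 2013]{shamir2013}
Shamir, O. and Zhang, T. (2013).
\newblock Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes.
\newblock In {\em Proceedings of the 30th International Conference on Machine Learning}. arXiv:1212.1824.

\bibitem[Vaidyan et~al., 2026]{vaidyan2026}
Vaidyan, K. K.~T., Alacaoglu, A., and Friedlander, M.~P. (2026).
\newblock Last-Iterate Convergence of Stochastic Gradient Methods for Unbounded Problems.
\newblock arXiv preprint arXiv:2611.07334.

\bibitem[Zamani and Glineur, 2023]{zamani2023}
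Zamani, M. and Glineur, F. (2023).
\newblock Exact convergence rate of the last iterate in subgradient methods.
\newblock arXiv preprint arXiv:2307.11134.

\end{thebibliography}
}

\end{document}
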